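\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Wb}{\overline{W}}

\title{Lists of Bounded Length Determine the\\ Retroactive Interference Model of Forgetting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the retroactive interference model every memory has $n$ independent valences and is erased by the first later memory that exceeds it in all of them. We prove that, for every $n$, the joint retention probabilities on lists of some bounded length characterize this model among all mechanisms in which independent, identically distributed items erase one another pairwise. The partial order, the valences and their independence are all recovered from these probabilities. The length is not explicit for $n\ge2$. We also prove that for $n\ge3$ the retention curve and the two-item correlations on lists of any bounded length do not characterize the model.
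\end{abstract}

\section*{Introduction}

A theory of forgetting speaks about hidden quantities, while an experiment records only whether an item presented at one time is remembered at another. The retroactive interference model of Georgiou, Katkov and Tsodyks \cite{GKT} attaches $n$ independent valences to every item, and lets a new item erase the stored items that it exceeds in all $n$. Its retention curve fits recognition data with one integer parameter. This fit says little about the mechanism. If $a$ is the probability that one new item erases a given item, the curve is $E(1-a)^t$, and items that decay at individual rates $a$, with no interference at all, give the same curve. Katkov, Naim, Georgiou and Tsodyks \cite{KNGT} asked for properties that would test the construction itself. Katkov \cite{Katkov} worked out two: the extreme numbers of retained items over presentation orders, and the probability that two given items are both retained. These are necessary conditions for the model. Here we ask for a sufficient one.

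The question needs a class of alternatives. A \emph{mechanism} is a standard probability space $(S,\mu)$ of item types with a measurable function $W:S^2\to[0,1]$. At each time $t$ an item of an independent type $x_t\sim\mu$ arrives. It erases each stored item $s$ independently with probability $W(x_s,x_t)$, and then joins the stored set $M(t)$. Erasure need not be deterministic, transitive or antisymmetric, so pure decay and interference by similarity are included. The \emph{$n$-dimensional model} has $S=(0,1)^n$, Lebesgue measure and $W(x,y)=\one[x\prec y]$, where $x\prec y$ means $x_i<y_i$ for all $i$. A star marks quantities computed in this model.

Every item is presented once and tested at most once. Tests are idealized: they make no errors and do not disturb memory. A \emph{schedule} $\tau$ of length $\ell$ gives each item $s\le\ell$ a test time $\tau(s)\in\{s,\dots,\ell\}$, where $\tau(s)=s$ amounts to no test. With $\Wb=1-W$, its \emph{recognition probability} is
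\begin{align}
P_\tau=P\big(s\in M(\tau(s))\text{ for all }s\le \ell\big)=\int\prod_{s<t\le\tau(s)}\Wb(x_s,x_t)\,d\mu^\ell. \label{eq:P}
\end{align}
We show that finitely many of these numbers force a mechanism to be the $n$-dimensional model (Theorem~\ref{th:main}). The conclusion survives averaging over a heterogeneous population, and approximate agreement gives an approximate conclusion. We then show that for $n\ge3$ no finite part of the two-item test of \cite{Katkov} has this power. Finally we give two different partial orders that no schedule distinguishes, so the theorem is not an instance of a general uniqueness principle.

Read backwards in time, the retained items are Pareto records. Much is known about their law when the valence distribution is given \cite{BDHT,Fill,FillSun}, but we know of no earlier characterization of the model by its retention process. The closest work concerns finite forcibility, the determination of a graph or permutation limit by finitely many densities \cite{LS}. Two coordinates are independent if the rank patterns of a few points are uniform \cite{Hoeffding,Yanagimoto,KP}, and Glebov, Grzesik, Klimo\v{s}ov\'a and Kr\'al' \cite{GGKK} proved that permutation limits with piecewise polynomial distribution functions are finitely forcible. In these results on permutations the ranks on each axis are observed. Here the axes are hidden, and so is most of the order, since an erased item is never compared with anything again. We borrow three devices from this literature: integrating the square of an identity between rooted densities \cite{LS,Razborov}, multiplying over the branches of a piecewise polynomial \cite{GGKK}, and comparing distribution functions in $L^2$ \cite{Hoeffding,KP}.

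\section*{Validation by lists of bounded length}

We say that a mechanism \emph{is the $n$-dimensional model} if there is a measurable map $v:S\to(0,1)^n$ that carries $\mu$ to Lebesgue measure and satisfies $W(x,y)=\one[v(x)\prec v(y)]$ for almost every pair.

\begin{theorem}\label{th:main}
For every $n\ge1$ there is an integer $T_n$ with the following property. A mechanism with $P_\tau=P_\tau^*$ for all schedules of length at most $T_n$ is the $n$-dimensional model. One can take $T_1=3$.
\end{theorem}

The case $n=1$ rests on one inequality. For $n\ge2$ the axes are interchangeable, so a single item reveals at most the unordered set of its valences. We keep one item $r$ in memory to break this symmetry, and define the valences of later items as ratios of probabilities. Positivity of probabilities puts these ratios in the correct range. The same inequality then identifies a part of $S$ with a box, and moving $r$ makes the box fill the cube.

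\subsection*{Dimension one}

Put $a(y)=\int W(y,z)\,d\mu(z)$ and $\tilde c(y,z)=\Wb(y,z)a(y)+W(y,z)a(z)$. Expanding the square gives
\begin{align*}
\iint\big[\tilde c-\min(a(y),a(z))\big]d\mu^2+\int_0^1\big(\mu\{a>u\}-(1-u)\big)^2du
=\iint\tilde c\,d\mu^2-\int(2a-a^2)\,d\mu+\frac13 .
\end{align*}
Since $\tilde c=a(z)+\Wb(y,z)(a(y)-a(z))$, the right side is a linear combination of recognition probabilities of length at most 3. Both terms on the left are nonnegative and vanish in the model, so they vanish in the mechanism. The second shows that $a$ is uniform. The first then gives $W(y,z)=\one[a(z)<a(y)]$ almost everywhere, and we take $v=1-a$. For the rest of the proof $n\ge2$.

\subsection*{Statistics of stored items}

For a finite list $A$ of types put $d\mu_A(z)=\prod_{x\in A}\Wb(x,z)\,d\mu(z)$, and define $P_\tau(A)$ by \eqref{eq:P} with $\mu_A$ in place of $\mu$. This is the probability that a block of new items passes the tests of $\tau$ and erases nothing in $A$. A \emph{statistic} $\phi$ is a formal finite linear combination of schedules, including the empty one, whose value is 1. Its \emph{length} is the greatest length involved, and $\phi(A)$ is defined by linearity. If $\phi_1,\phi_2,\phi_3$ are statistics, then so are the following functions of $A$:
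\begin{align}
\phi_1(A)\phi_2(A),\qquad \int\phi_1(A,y)\,d\mu_A(y),\qquad
\iint\Wb(y,z)\,\phi_1(A,y)\phi_2(A,y,z)\phi_3(A,z)\,d\mu_A^2 . \label{eq:rules}
\end{align}
It is enough to check this for three schedules, viewed as blocks. For the first expression, run block 1 and then block 2. For the second, present $y$, run block 1 and test $y$. For the third, present $y$, run block 1, present $z$, run block 2, test $y$, run block 3 and test $z$. These constructions do not depend on the mechanism.

In the model, $\mu_A$ is Lebesgue measure on the set $N_A$ of points that exceed no member of $A$.

\begin{lemma}\label{lem:transfer}
Let a list $A$ in $S$ and a list $A^*$ in the cube have equal statistics up to length $L$. Let $F(y,z)$ be a real polynomial in statistics of $(A,y)$, $(A,y,z)$ and $(A,z)$, and let $L$ be large in terms of their lengths and the degree of $F$. If $F^*=0$ for almost all $y,z\in N_{A^*}$ with $y\not\prec z$, then $F=0$ almost everywhere for $\Wb(y,z)\,d\mu_A^2$. Likewise, a polynomial in statistics of $(A,y)$ that vanishes in the model almost everywhere on $N_{A^*}$ vanishes $\mu_A$-almost everywhere.
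\end{lemma}

\begin{proof}
By \eqref{eq:rules} the integral of the square is a statistic of $A$. Its value at $A^*$ is zero.
\end{proof}

Our basic statistics count chains of new items in which each erases its predecessor:
\begin{align*}
V_k(A)=(k!)^n\int\prod_{s=1}^{k-1}W(x_s,x_{s+1})\,d\mu_A^k,\qquad E_k(A;w)=V_k(A)-V_k(A,w).
\end{align*}
Writing $W=1-\Wb$ shows that $V_k$ is a statistic. In every mechanism $E_1(A;w)=\int W(w,z)\,d\mu_A(z)\ge0$. In the model $N_A$ is closed downwards, so integrating over all but the top of the chain gives
\begin{align}
V_k^*(A)=\int_{N_A}\prod_{i=1}^n kz_i^{k-1}\,dz,\qquad 1-V_k^*(x)=p_k(x):=\prod_{i=1}^n(1-x_i^k). \label{eq:V}
\end{align}

We use two families of lists in the model, of one and of two items:
\begin{align*}
\Theta_1=\{\rho\in(0,1)^n\},\qquad \Theta_2=\{(\rho,y):\rho\in\Theta_1,\ y\in B_\rho\},\qquad B_\rho=(0,\rho_1)\times\prod_{i\ge2}(\rho_i,1).
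\end{align*}
On $\Theta_j$ the order of the items on each axis is fixed. After $\Wb=1-W$ is expanded, $P^*_\tau(\theta)$ is a signed sum of products, over the axes, of volumes defined by order constraints. Hence it is a polynomial in $\theta\in\Theta_j$ with rational coefficients. We write $\phi^{(j)}$ for the polynomial that equals $\phi^*$ on $\Theta_j$. The polynomial $\phi^{(1)}$ is symmetric. A list $A$ of $j$ types \emph{has coordinates $\theta\in\mathbb{C}^{jn}$ to length $L$} if $\phi(A)=\phi^{(j)}(\theta)$ for all statistics of length at most $L$. This definition does not require $\theta\in\Theta_j$.

\subsection*{The polynomials $p_k$}

The $p_k$ are cyclic resultants. The first part of the next lemma is a form of the generic uniqueness known for them \cite{Hillar}, and we include its proof. We will twice use the fact that the sequences $(\lambda^k)_{k\ge1}$, for distinct nonzero $\lambda$ in a field, are linearly independent.

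\begin{lemma}\label{lem:pk}
Let $t_1,\dots,t_n$ be indeterminates and $p_k=p_k(t)$.

(1) The field $\Q(p_1,p_2,\dots)$ consists of all symmetric rational functions of $t$.

(2) For every monomial $t^\alpha$, the product $p_1t^\alpha$ is integral over $\Q[p_1,p_2,\dots]$.
\end{lemma}

\begin{proof}
(1) View the $t_i$ as algebraically independent complex numbers. Let an automorphism of $\mathbb{C}$ fix every $p_k$ and send $t$ to $t'$. We have $p_k=\sum_I(-1)^{|I|}t_I^k$ with $t_I=\prod_{i\in I}t_i$, so the sets $\{t_I\}$ and $\{t'_I\}$ coincide. The commutative monoid they generate is free on $t$ and also on $t'$. Hence $t'$ is a permutation of $t$. Every symmetric function is therefore fixed by all automorphisms of $\mathbb{C}$ over $\Q(p_1,p_2,\dots)$, and so lies in that field.

(2) An element of a field is integral over a subring if it belongs to every valuation ring $\mathcal O$ of the field that contains the subring \cite[Corollary 5.22]{AM}. Given such an $\mathcal O\subset\Q(t)$, choose a prime $k>\max_i\alpha_i$ that is not the multiplicative order of the residue of any $t_i\in\mathcal O$. Put $u_i=1+t_i+\dots+t_i^{k-1}$. If $t_i\in\mathcal O$ then $u_i$ is a unit, by the choice of $k$ and because the residue field has characteristic zero. Otherwise $1/t_i$ is in the maximal ideal and $u_i/t_i^{k-1}$ is a unit. In both cases $t_i^{\alpha_i}/u_i\in\mathcal O$. Thus $p_1t^\alpha=p_k\prod_i(t_i^{\alpha_i}/u_i)\in\mathcal O$.
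\end{proof}

\subsection*{Corners}

For $\theta\in\Theta_j$ the set $N_\theta$ is, up to boundaries, a union of boxes $[0,g]$, none contained in another. We call the points $g$ \emph{corners}. Each coordinate of a corner is 1 or a coordinate of $\theta$. The set $C_g$ of points that lie in $[0,g]$ and in no other of these boxes is again a box. For $\Theta_1$ the boxes and the volumes $|C_g|$, written as products of side lengths, are
\begin{align}
\{w_i\le\rho_i\}:&\qquad |C_g|=\rho_i\prod_{l\ne i}(1-\rho_l). \label{eq:c1}
\end{align}
For $i=1$ we have $C_g=B_\rho$. For $\Theta_2$ they are \eqref{eq:c1} with $i\ge2$, together with
\begin{align}
\{w_1\le y_1\}:&\qquad |C_g|=y_1\prod_{l\ge2}(1-y_l), \label{eq:c2}\\
\{w_1\le\rho_1,\ w_i\le y_i\},\ i\ge2:&\qquad |C_g|=(\rho_1-y_1)(y_i-\rho_i)\prod_{l\ne1,i}(1-y_l). \label{eq:c3}
\end{align}
The chain statistics $E=(E_1,E_2,\dots)$ can single out each $C_g$.

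\begin{lemma}\label{lem:isolate}
For each corner $g$ there are polynomials $Q_g(\theta;E)$ and $\pi_g(\theta,w)\not\equiv0$, with rational coefficients, such that for every $\theta\in\Theta_j$ and almost every $w\in N_\theta$
\begin{align*}
Q_g\big(\theta;E^*(\theta;w)\big)=\pi_g(\theta,w)\,\one[w\in C_g].
\end{align*}
\end{lemma}

\begin{proof}
Let $\Gamma$ be the set of corners above $w$. By \eqref{eq:V} and inclusion--exclusion, $E_k^*(\theta;w)=f_\Gamma(\theta^k,w^k)$, where powers and minima are taken coordinatewise and
\begin{align*}
f_\Gamma(\theta,w)=\sum_{\emptyset\ne\Gamma'\subset\Gamma}(-1)^{|\Gamma'|-1}\prod_{i=1}^n\big((\min\Gamma')_i-w_i\big).
\end{align*}
Distinct points $\min\Gamma'$ give distinct monomials $\prod_i(\min\Gamma')_i$, and corners are incomparable. Hence for each $g'\in\Gamma$ the monomial $\prod_ig'_i$ has coefficient 1 in $f_\Gamma(\theta,0)$. In particular $f_\Gamma(\theta,0)\ne f_{\{g\}}(\theta,0)$ unless $\Gamma=\{g\}$.

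Now treat $\theta,w$ as indeterminates and put $\F=\Q(\theta)$. Let $I_\Gamma$ be the kernel and $R_\Gamma$ the image of the map $\F[E]\to\F[w]$ given by $E_k\mapsto f_\Gamma(\theta^k,w^k)$. We claim that $I_\Gamma\subset I_{\{g\}}$ only if $\Gamma=\{g\}$.

Such an inclusion gives a surjection $R_\Gamma\to R_{\{g\}}$. Since $f_{\{g\}}(\theta^k,w^k)=(\prod_ig_i)^kp_k(w_1/g_1,\dots,w_n/g_n)$, Lemma~\ref{lem:pk}(1) shows that $R_{\{g\}}$ has transcendence degree $n$ over $\F$. So has $R_\Gamma\subset\F[w]$. A surjection between $\F$-domains of the same finite transcendence degree is an isomorphism. It extends to an $\F$-embedding $\iota$ of $\F(w)$ into its algebraic closure, and then
\begin{align*}
f_\Gamma\big(\theta^k,(\iota w)^k\big)=f_{\{g\}}(\theta^k,w^k)\qquad(k\ge1).
\end{align*}
Each side is a combination of $k$-th powers of distinct nonzero elements, and these elements lie in $\F$ exactly for the monomials free of $w$. Comparing those terms gives $f_\Gamma(\theta,0)=f_{\{g\}}(\theta,0)$, which proves the claim.

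For each nonempty $\Gamma\ne\{g\}$ choose an element of $I_\Gamma\setminus I_{\{g\}}$. Their product is outside the prime ideal $I_{\{g\}}$. Clearing its denominators gives $Q_g$.
\end{proof}

Let $\Omega_g(\theta)=\int_{C_g}\pi_g^2\,dw$. This is a nonzero polynomial in $\theta$.

\begin{lemma}\label{lem:sign}
Let $A$ have real coordinates $\theta$ to a sufficient length, depending only on $n$. If $\Omega_g(\theta)\ne0$, then the polynomial $|C_g|$ in \eqref{eq:c1}--\eqref{eq:c3} is positive at $\theta$.
\end{lemma}

\begin{proof}
The $\mu_A$-integral of any monomial in $E(A;w)$ is a statistic of $A$. So, even for complex coordinates,
\begin{align}
\int Q_g\big(\theta;E(A;w)\big)^2d\mu_A(w)=\Omega_g(\theta). \label{eq:Omega}
\end{align}
For real $\theta$ the left side is nonnegative. Parametrizing $C_g$ affinely by the unit cube gives the polynomial identity $\Omega_g=|C_g|\int_{[0,1]^n}\pi_g(\theta,w(\theta,u))^2du$. Its last factor is nonnegative for every real $\theta$.
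\end{proof}

\subsection*{Reading the valences of a second item}

From now on $\F=\Q(\rho)$, degrees are total degrees in $y$, and
\begin{align*}
a(y)=(\rho_1-y_1)\prod_{i\ge2}(1-y_i).
\end{align*}
On $B_\rho$ we have $a(y)=E_1^*(\rho;y)$. It will matter that the degree allowed in the next lemma grows faster than $\deg a^m=nm$.

\begin{lemma}\label{lem:read}
There is a nonzero $q\in\F[y]$ with the following property. For every $m\ge1$ and every $f\in\F[y]$ of degree at most $(n+1)m$, there is a statistic $\Phi_{m,f}$ with coefficients in $\F$ such that
\begin{align*}
\Phi_{m,f}^*(\rho,y)=q(y)\,a(y)^mf(y)\,\one[y\in B_\rho]
\end{align*}
for every $\rho\in\Theta_1$ outside the zero set of some nonzero polynomial, and almost every $y\in N_\rho$.
\end{lemma}

\begin{proof}
Put $g=(\rho_1,1,\dots,1)$ and $t=(y_1/\rho_1,y_2,\dots,y_n)$. Because $V_k^*(\rho)\in\F$, we may regard $E_k^*(\rho;y)$ as a statistic of $(\rho,y)$ with coefficients in $\F$. On $\Theta_2$ it equals $\rho_1^kp_k(t)$. Let $J(A)=\int E_1(A;w)^2d\mu_A(w)$, and let $R\subset\F[y]$ be the $\F$-algebra generated by $J^{(2)}$ and the $p_k(t)$.

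We first show that the fraction field of $R$ is $\F(y)$. By Lemma~\ref{lem:pk}(1) and Galois theory, it suffices to show that no nontrivial permutation of $t$ fixes $J^{(2)}$. For two sets write $\langle C,X\rangle=\int_C\int_X\prod_i\min(z_i,z_i')\,dz'dz$. The set $N_{(\rho,y)}$ is the disjoint union of $C=[0,g]\setminus[y,g]$ and $X=N_\rho\setminus[0,g]$, so
\begin{align*}
J^{(2)}=\langle C,C\rangle+2\langle C,X\rangle+\langle X,X\rangle .
\end{align*}
Rescaling the first axis shows that the first term is symmetric in $t$. The last does not involve $y$. The derivative $\partial_{t_1}\cdots\partial_{t_n}$ of the middle term is a nonzero element of $\F$ times
\begin{align*}
t_1\Big[\prod_{i\ge2}\big(t_i-\tfrac12t_i^2\big)-\prod_{i\ge2}\big(t_i-\tfrac12t_i^2-\tfrac12\rho_i^2\big)\Big].
\end{align*}
A permutation fixing $J^{(2)}$ fixes this polynomial. For $l\ge2$ the coefficient of the monomial $\rho_l^2$ in it involves every $t_i$ except $t_l$. So the permutation fixes every $l\ge2$ and is trivial.

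Adjoin to $R$ the finitely many elements $ay^\alpha$ with $|\alpha|\le n+1$. By Lemma~\ref{lem:pk}(2) the resulting ring $R'$ is a finitely generated $R$-module. It lies in the fraction field of $R$, so a common denominator $q_0\in R\setminus\{0\}$ of its generators satisfies $q_0R'\subset R$. We have $a^mf\in R'$, because a monomial of degree at most $(n+1)m$ is a product of $m$ monomials of degree at most $n+1$. Thus $q_0a^mf$ agrees on $B_\rho$ with a statistic. Multiply that statistic by $Q_g(\rho;E)$ and put $q=q_0\pi_g$.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:main} for $n\ge2$}

We first fix some objects that depend only on $n$. Let $e_1,\dots,e_n$ be the elementary symmetric polynomials. By \eqref{eq:V} and Lemma~\ref{lem:pk}(1) there are statistics $D_0,\dots,D_n$, rational polynomials in some $V_1,\dots,V_K$, such that $D_i^*(x)=e_i(x)D_0^*(x)$ and $D_0^*\not\equiv0$.

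Let $H(\rho,y)$ be the product of the $\Omega_g$ over the corners for $\Theta_2$. With $\vee$ the coordinatewise maximum, put
\begin{align*}
m=\deg(q^2H^4)+3n,\qquad \omega=q^2H^2a^{m+1},\qquad h(y)=\int_{B_\rho}a(y\vee z)\,\omega(z)\,dz .
\end{align*}
Integrating one monomial and one axis at a time shows that on $B_\rho$ the function $h$ is an element of $\F[y]$ of degree at most $\deg\omega+2n$. Hence $\deg(H^2h)\le(n+1)m$, and Lemma~\ref{lem:read} provides
\begin{align*}
\Phi_0=\Phi_{1,1},\qquad \Phi_i=\Phi_{1,y_i},\qquad \Psi=\Phi_0\Phi_{m,H^2},\qquad \Psi'=\Phi_0\Phi_{m,H^2h}.
\end{align*}
Choose a nonzero symmetric $G\in\Q[\rho]$ such that $G(\rho)\ne0$ implies the following: the $\rho_i$ are distinct, $\Omega_g(\rho)\ne0$ for the corners for $\Theta_1$, no denominator or exceptional polynomial of the objects just chosen vanishes, and $\omega$ is not the zero polynomial in $y$. A product of finitely many polynomials and all their permutations will do.

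We also choose three lengths, in this order. The length $L_2$ covers $\Phi_i,\Psi,\Psi'$, their factors and Lemma~\ref{lem:sign}. Then $L_1$ covers the finitely many computations made below with a list $A$ of one item, and $T_n$ covers those made with $A=\emptyset$. Coefficients in these computations vary, but degrees and lengths depend only on $n$. The letter $d$ denotes an exponent larger than is needed to clear denominators.

\paragraph{Step 1. Unordered valences.}
If $D_0(r)\ne0$, define the \emph{roots} of $r$ as the multiset $\rho\subset\mathbb{C}$ with $e_i(\rho)=D_i(r)/D_0(r)$. For a schedule $\tau$ write $P_\tau^{(1)}=f(e_1,\dots,e_n)$. The statistic $D_0^d\,[P_\tau-f(D_1/D_0,\dots,D_n/D_0)]$ vanishes at single items in the model. By Lemma~\ref{lem:transfer}, almost every $r$ with $D_0(r)\ne0$ has coordinates $\rho$ to length $L_1$, for every ordering $\rho$ of its roots.

Call such an $r$ an \emph{anchor} if $G(\rho)\ne0$. We also exclude one further null set, specified in Step 4. Anchors have positive measure: $D_0^{2d}G(\rho)^2$ is a statistic of $r$ divisible by $D_0$, and its integral has the same positive value as in the model.

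The roots of an anchor are real. Otherwise order them so that $\rho_1$ is not real. The $e_i(\rho)$ are real, so the complex conjugate $\bar\rho$ equals $\sigma\rho$ for a permutation $\sigma$ that moves the first entry. Let $g$ be the corner with $C_g=B_\rho$. For $\theta\in\Theta_1$, the symmetry of the model shows that $Q_g(\theta;E^*(\theta;w))$ and $Q_g(\sigma\theta;E^*(\theta;w))$ are supported on the disjoint sets $C_g$ and $C_{g'}$ of two different corners. The integral of their product is thus the zero polynomial in $\theta$. At $\theta=\rho$ this reads
\begin{align*}
\int\big|Q_g(\rho;E(r;w))\big|^2d\mu_r(w)=0 .
\end{align*}
Then \eqref{eq:Omega} gives $\Omega_g(\rho)=0$, a contradiction.

By Lemma~\ref{lem:sign} all the products \eqref{eq:c1} are now positive. In particular no $\rho_i$ equals 1, so $\prod_i(1-\rho_i)=1-V_1(r)$ is positive as well. Dividing, we get $\rho_i/(1-\rho_i)>0$. Hence $\rho\in(0,1)^n$, and Lemma~\ref{lem:transfer} applies with $A=(r)$, $A^*=(\rho)$ and $L=L_1$.

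\paragraph{Step 2. Ordered valences.}
Fix an anchor $r$ and an ordering $\rho$ of its roots. Evaluate all coefficients from $\F$ at $\rho$, and put $B=B_\rho$. When $\Phi_0(r,y)\ne0$, define $\eta(y)\in\mathbb{R}^n$ by $\eta_i(y)=\Phi_i(r,y)/\Phi_0(r,y)$. Apply Lemma~\ref{lem:transfer} to
\begin{align*}
\Phi_0^d\,\big[P_\tau-P_\tau^{(2)}(\rho,\Phi_1/\Phi_0,\dots,\Phi_n/\Phi_0)\big].
\end{align*}
In the model this vanishes on $B$, and also off $B$, where $\Phi_0^*=0$. So for $\mu_r$-almost every $y$ with $\Phi_0(r,y)\ne0$, the list $(r,y)$ has coordinates $(\rho,\eta(y))$ to length $L_2$. Let $S_r$ be the set of these $y$ for which $H(\rho,\eta(y))\ne0$.

For $y\in S_r$ we have $a(\eta)=E_1(r;y)\ge0$ and $q(\eta)a(\eta)=\Phi_0(r,y)\ne0$, so $a(\eta)>0$. By Lemma~\ref{lem:sign} the products \eqref{eq:c2} and \eqref{eq:c3} are positive at $\eta$. Dividing them by $a(\eta)$ gives
\begin{align*}
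\frac{\eta_1}{\rho_1-\eta_1}>0,\qquad \frac{\eta_i-\rho_i}{1-\eta_i}>0\quad(i\ge2).
\end{align*}
Therefore $\eta(y)\in B$ and $\omega(\eta(y))>0$ on $S_r$.

\paragraph{Step 3. The set $S_r$ is a copy of $B$.}
Up to a $\mu_r$-null set, $\Psi(r,y)$ and $\Psi'(r,y)$ equal $\omega(\eta)$ and $\omega(\eta)h(\eta)$ on $S_r$ and vanish elsewhere. Define nonnegative measures $d\nu=\Psi(r,y)\,d\mu_r(y)$ on $S_r$ and $d\nu^*=\omega\,dy$ on $B$. Put
\begin{align*}
c(y,z)&=V_1(r)-V_1(r,y)-V_1(r,z)+V_1(r,y,z),\\
\tilde c(y,z)&=\Wb(y,z)\,c(y,z)+W(y,z)\,E_1(r;z).
\end{align*}
In the model both equal $a(y\vee z)$ for $y,z\in B$. For $I\subset\{1,\dots,n\}$ let $\eta^I$ be the point that takes the coordinates in $I$ from $\eta(y)$ and the others from $\eta(z)$. Apply Lemma~\ref{lem:transfer} to
\begin{align*}
\Phi_0(r,y)^d\,\Phi_0(r,z)^d\prod_I\big(c(y,z)-a(\eta^I)\big).
\end{align*}
For $\nu^2$-almost every pair with $\Wb(y,z)>0$ we get $c(y,z)=a(\eta^I)$ for some $I$. We do not know which $I$ occurs. However, $a$ decreases in every coordinate on $B$, so every $a(\eta^I)$ is at least $a(\eta(y)\vee\eta(z))$. This includes $E_1(r;z)=a(\eta(z))$. Thus $\tilde c\ge a(\eta(y)\vee\eta(z))$ almost everywhere for $\nu^2$.

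On $B$ we have $a(y\vee z)=\int_B\one[y\prec w]\one[z\prec w]\,dw$. Expanding the square therefore gives
\begin{align*}
&\iint\big[\tilde c-a(\eta(y)\vee\eta(z))\big]d\nu^2+\int_B\big(\nu\{y:\eta(y)\prec w\}-\nu^*\{y:y\prec w\}\big)^2dw\\
&\qquad=\iint\tilde c\,d\nu^2-2\int\Psi'(r,y)\,d\mu_r(y)+\int h\,d\nu^* .
\end{align*}
By \eqref{eq:rules} the right side is a statistic of $r$. It is zero at $\rho$ in the model, so it is zero at $r$. Both terms on the left are nonnegative, so both vanish.

The second term shows that $\eta$ carries $\nu$ to $\nu^*$, since finite measures on $B$ are determined by their distribution functions. We may divide by $\omega$, which is positive on $\eta(S_r)$ and almost everywhere on $B$. Hence
\begin{align}
\eta\text{ carries the restriction of }\mu_r\text{ to }S_r\text{ onto Lebesgue measure on }B. \label{eq:leb}
\end{align}
The first term shows that, almost everywhere, $W(y,z)>0$ implies $a(\eta(z))=a(\eta(y)\vee\eta(z))$. Ties are null by \eqref{eq:leb}, so $W(y,z)\le\one[\eta(y)\prec\eta(z)]$. Finally $\iint W\,d\nu^2$ is a statistic of $r$, so it equals $\iint\one[y\prec z]\,d\nu^*d\nu^*$. The two sides of the last inequality thus have equal integrals, and
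\begin{align}
W(y,z)=\one[\eta(y)\prec\eta(z)]\quad\text{for }\mu_r^2\text{-almost all }y,z\in S_r. \label{eq:order}
\end{align}

\paragraph{Step 4. Moving the anchor.}
We show that $\eta(y)$ is an ordering of the roots of $y$. For $k\le K$ take
\begin{align*}
\Phi_0(r,y)^d\,\big[V_k(y)-V_k^{(1)}(\eta(y))\big],
\end{align*}
a polynomial in statistics of $(r,y)$ and $(y)$ with coefficients in $\F$. Multiply it by a product of denominators to obtain $Y_k(\rho;r,y)$, with coefficients in $\Q[\rho]$. Statistics in the model are invariant under a common permutation of the axes. So $Y_k^*(\sigma r;r,y)=0$ for every permutation $\sigma$, almost every $r$ and almost every $y\in N_r$.

The sum $\sum_\sigma Y_k(\sigma\rho;r,y)^2$ has coefficients symmetric in $\rho$. Substitute $e_i(\rho)=D_i(r)/D_0(r)$, multiply by $D_0(r)^d$, and apply Lemma~\ref{lem:transfer} with $A=\emptyset$. Outside a null set of $r$, the one excluded in Step 1, the result vanishes for $\mu_r$-almost every $y$. The roots of an anchor are real, so each square vanishes. Thus $V_k(y)=V_k^{(1)}(\eta(y))$ for all $k\le K$ and $\mu_r$-almost every $y\in S_r$. By \eqref{eq:leb}, $\mu_r$-almost every $y\in S_r$ is then an anchor with roots $\eta(y)$.

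Let $\mathcal A\subset(0,1)^n$ be the set of all orderings of roots of anchors. It is nonempty and invariant under permutations, and it is dense in $B_\rho$ for every $\rho\in\mathcal A$. So one move inside $\mathcal A$ can make a chosen coordinate arbitrarily small, while bringing each other coordinate arbitrarily close to its old value or to 1, as we please. After $n-1$ moves we are arbitrarily close to $(1,0,\dots,0)$. Hence there are anchors $r_j$ with orderings whose boxes $B_j$ have volumes tending to 1. Let $\eta^{(j)}$ be the corresponding maps.

\paragraph{Step 5. Passing to the limit.}
Since $\mu\ge\mu_{r_j}$, Step 4 and \eqref{eq:leb} show that almost every $y$ is an anchor. Let $\xi(y)$ list its roots in increasing order, and put
\begin{align*}
\kappa_j(y,\sigma)=\Wb(r_j,y)\,\one\big[y\in S_{r_j},\ \eta^{(j)}(y)=\sigma\xi(y)\big].
\end{align*}
Along a subsequence each $\kappa_j(\cdot,\sigma)$ converges weakly in $L^2(\mu)$ to some $\kappa(\cdot,\sigma)\ge0$, with $\sum_\sigma\kappa\le1$. By \eqref{eq:leb}, the point $\sigma\xi(y)$ is uniform on the cube under the measure $\kappa(y,\sigma)\,d\mu(y)$. In particular $\sum_\sigma\kappa=1$ almost everywhere. The products $\kappa_j(y,\sigma)\kappa_j(z,\sigma')$ converge weakly in $L^2(\mu^2)$, so \eqref{eq:order} gives
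\begin{align*}
\sum_{\sigma,\sigma'}\iint\kappa(y,\sigma)\kappa(z,\sigma')\,\big|W(y,z)-\one[\sigma\xi(y)\prec\sigma'\xi(z)]\big|\,d\mu^2=0 .
\end{align*}
For almost every $y$, any two points $\sigma\xi(y)$ with $\kappa(y,\sigma)>0$ therefore lie below the same points of the cube, up to a null set. They must coincide. Call this point $v(y)$. It is uniform on the cube, and $W(y,z)=\one[v(y)\prec v(z)]$ almost everywhere. \qed

\subsection*{Populations and approximate agreement}

Data are averaged over participants and never match a theory exactly. Both points are handled by the score $Z=\sum_\tau(P_\tau-P_\tau^*)^2$, summed over schedules of length at most $T_n$. By the first rule in \eqref{eq:rules}, $Z$ is a \emph{linear} combination of recognition probabilities of length at most $2T_n$.

\begin{corollary}
(1) Let each participant have a randomly drawn mechanism. If the population average of $P_\tau$ is $P_\tau^*$ for all schedules of length at most $2T_n$, then almost every participant follows the $n$-dimensional model.

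(2) For every $n$ and $\varepsilon>0$ there is $\delta>0$ with the following property. If $Z<\delta$, a type $x\sim\mu$ can be coupled with a uniform $v\in(0,1)^n$ so that two independent copies satisfy $E\,\big|W(x,x')-\one[v\prec v']\big|<\varepsilon$.
\end{corollary}

\begin{proof}
(1) By linearity the average of $Z$ is zero, and $Z\ge0$.

(2) Suppose there are counterexamples $W_j$ with $Z\to0$, and pull them back to $[0,1]$ with Lebesgue measure. We use two facts about the cut norm $\sup_{X,Y}|\int_{X\times Y}W|$. Every sequence of measurable functions $[0,1]^2\to[0,1]$ has a subsequence that converges in this norm after measure-preserving changes of variable, and integrals of the form \eqref{eq:P} are continuous in it \cite[Theorem 9.23 and Lemma 10.23]{Lovasz}. They are stated there for symmetric functions, but the proofs do not need symmetry. The limit $W$ has $Z=0$, so it is the model and takes only the values 0 and 1. Convergence in cut norm of bounded functions implies weak convergence, so $\iint|W_j-W|=\iint(W_j-W)(1-2W)\to0$. This gives the required coupling for large $j$, a contradiction.
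\end{proof}

Every poset limit in the sense of Janson is represented by a mechanism \cite[Theorems 1.7 and 1.9]{Janson}, and $P_\tau$ is the probability of an event about its $\ell$-point sample. So Theorem~\ref{th:main} also shows that the limit of Winkler's random $n$-dimensional orders \cite{Winkler} is finitely forcible in every dimension.

\section*{What pairwise correlations can test}

Katkov \cite{Katkov} computed the probability that two items are both retained at a later time. We allow the two tests to take place at different times, and call $P_\tau$ a \emph{pair probability} if at most two items are tested. For types $x,y$ put
\begin{align*}
a=\int W(x,z)\,d\mu(z),\qquad b=\int W(y,z)\,d\mu(z),\qquad c=\int W(x,z)W(y,z)\,d\mu(z).
\end{align*}
The pair probabilities are the values $RC(t)=\int(1-a)^td\mu$ of the retention curve, products of two such values, and the integrals
\begin{align}
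\iint\Wb(x,y)\,(1-a)^i(1-a-b+c)^j(1-b)^l\,d\mu^2,\qquad i,j,l\ge0. \label{eq:pair}
\end{align}

\begin{proposition}
(1) If a mechanism has the pair probabilities of the $n$-dimensional model on lists of all lengths, then $W$ is almost everywhere the indicator of a strict partial order.

(2) Let $n\ge3$ and $T\ge1$. There is a positive polynomial density of valences on $[0,1]^n$ for which the rule $W(x,y)=\one[x\prec y]$ gives the pair probabilities of the model on all lists of length at most $T$, but $RC(T)\ne RC^*(T)$.
\end{proposition}

\begin{proof}
(1) The moments \eqref{eq:pair} determine the law of $(a,b,c)$ under $\Wb\,d\mu^2$. As in the model, it gives mass 0 to $\{c=b\}$ and mass $2^{-n}$ to $\{c=a\}$. So $W=1$ almost everywhere on $R=\{c=b\}$. Exchanging $x$ and $y$ gives $\mu^2(R)=\mu^2\{c=a\}\ge2^{-n}=\iint W$, and hence $W=\one_R$ almost everywhere. Now $(x,y)\in R$ says that, for almost every $z$, $W(y,z)>0$ implies $W(x,z)=1$. This relation is transitive and implies $b\le a$. The retention curve determines the law of $a$, which has no atoms. So $R$ differs by a null set from the strict partial order $R\cap\{b<a\}$.

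(2) Reverse the axes, so that $y$ erases $x$ when $y\prec x$, and then $c=b$. For $d\mu=f\,dx$ consider
\begin{align*}
m_p&=\int a^p\,d\mu &&(p\ge0),\\
o_{pq}&=\iint\one[y\prec x]\,a^pb^q\,d\mu^2 &&(p\ge0,\ q\ge1),\\
m_{pqr}&=\iint a^pb^qc^r\,d\mu^2 &&(0\le p\le q,\ r\ge1).
\end{align*}
The pair probabilities on lists of length at most $T$ are polynomials in finitely many of these functionals, and $m_T$ is not among them. We show that the gradients at $f=1$ are linearly independent polynomials. The inverse function theorem, applied to perturbations of $f$ in the span of the finitely many relevant gradients, then changes $m_T$ while fixing the others, including $m_0=1,m_1,\dots,m_{T-1}$. This proves the claim.

Each functional integrates a product of values of $f$ under order constraints. Its gradient is a sum, over the integration variables, of $\gamma^{\otimes n}=\prod_i\gamma(z_i)$. Here $\gamma(z)$ is the corresponding one-dimensional integral with that variable fixed at $z$. Put $\chi_s=(1-z^s)/s$. The gradient of $m_0$ is 1, and that of $m_p$ is $(z^p)^{\otimes n}+p\chi_p^{\otimes n}$. For $o_{pq}$ put $s=q$ and $\ell=p+q+1$. Apart from monomials with exponents 0 and $\ell$ only, its gradient is
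\begin{align*}
(p+1)^{-n}\big[(z^s-z^\ell)^{\otimes n}+s(\chi_s-\chi_\ell)^{\otimes n}\big].
\end{align*}
For $m_{pqr}$ put $s=p+r$, $s'=q+r$, $\ell=p+q+r+1$ and $\beta=r/(s'+1)\in(0,1)$. The functions $\gamma$ for $x$, for a variable constrained by $x$ alone, and for a variable constrained by both $x$ and $y$ are
\begin{align*}
\frac{z^s-\beta z^\ell}{q+1},\qquad\frac{\chi_s-\beta\chi_\ell}{q+1},\qquad\frac{\chi_s-\chi_\ell}{q+1}+\frac{\chi_{s'}-\chi_\ell}{p+1}.
\end{align*}
The remaining ones follow by exchanging $p$ and $q$.

Take a vanishing linear combination of gradients. If $p<q$, a monomial containing the three exponents $s<s'<\ell$ occurs in the gradient of $m_{pqr}$, because $n\ge3$, and in no other gradient. So these functionals are absent. Among the rest, a pair of positive exponents $s<\ell$ occurs for one $o$ and at most one $m_{ppr}$. Consider the coefficient of $z_1^sz_2^\ell$ as a polynomial in $z_3,\dots,z_n$. At $(1,\dots,1)$ it is 0 for $o$ and $-2\beta(1-\beta)^{n-2}(p+1)^{-n}$ for $m_{ppr}$, so $m_{ppr}$ is absent. At $(0,\dots,0)$ it is a nonzero multiple of $(1/s-1/\ell)^{n-2}$ for $o$, so $o$ is absent too. Finally the monomial $z_1^p$ removes $m_p$ for $p\ge1$, and then $m_0$ is absent.
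\end{proof}

\section*{Different orders with the same retention process}

Theorem~\ref{th:main} depends on the geometry of the cube. For a general partial order, even unlimited data need not reveal the mechanism.

\begin{proposition}
There are two non-isomorphic partial orders on 12 equally likely types that have the same $P_\tau$ for every schedule.
\end{proposition}

\begin{proof}
Let $\mathcal G$ be either one 12-cycle or two disjoint 6-cycles, with its two colour classes called lower and upper. Put $x\prec y$ when $x$ is lower, $y$ is upper, and they are not adjacent in $\mathcal G$. The order determines $\mathcal G$, so the two orders are not isomorphic.

Condition on which items of a list are lower. Form a graph $\mathcal H$ by joining each lower item $s$ to the upper items $t$ with $s<t\le\tau(s)$. All tests are passed exactly when the types define a homomorphism $\mathcal H\to\mathcal G$. Every cycle of $\mathcal H$ of length $2k\ge6$ has a chord. Otherwise each of its $k$ lower items would join a different pair among its $k$ upper items, consecutive in time among them, and there are only $k-1$ such pairs.

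The image of a 4-cycle cannot wind around a cycle of $\mathcal G$. Splitting along chords shows that the same holds for every cycle of $\mathcal H$, so all homomorphisms lift to the infinite path $\mathbb{Z}$. For a component of $\mathcal H$, the number of class-preserving homomorphisms is thus 6 times the number of homomorphisms to $\mathbb{Z}$ with one vertex fixed. This number does not depend on the choice of $\mathcal G$.
\end{proof}

The proof of Theorem~\ref{th:main} settles the question of validation in principle. It gives no usable value of $T_n$ for $n\ge2$, and no explicit relation between $\delta$ and $\varepsilon$. Finding the shortest lists that suffice, and deciding whether all tests can be postponed to the end of the list, remain open.

\end{document}
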